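# The Cost of Hidden Activation Profiles in Full-Covariance Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

In a Gaussian mixture with local feature relevance, each of the $J$ coordinates of an observation follows either its cluster distribution or a background, according to a hidden activation profile. Toussile and Fotso (2026) give conditions under which the cluster covariances are identifiable. We determine how many observations their estimation requires, for a known background, bounded parameters and nonzero activation rates bounded below. If every active feature differs from the background by at least $\Delta$, a fixed small error in operator norm requires a sample size of order
$$\max\{J,\ \min(J^2,\ J\Delta^{-2},\ \Delta^{-8})\},$$
even when the cluster labels are revealed. Polynomial-time moment estimators attain this order when the labels are known or the clusters are well separated. With known labels, we obtain the minimax rate for all $n$, $J$ and $\Delta$, up to constants. Since observed profiles reduce the requirement to order $J$, hiding them can square the sample size, and it is free exactly when $\Delta\gtrsim J^{-1/8}$. The quadratic cost already occurs for the leading principal component of a single spiked cluster.

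**Keywords:** Gaussian Mixture Models, Local Feature Relevance, Covariance Estimation, Minimax Lower Bounds, Cellwise Contamination, Method of Moments.

## 1 Introduction

Mixture models with feature saliency let a coordinate follow a common background instead of its cluster distribution (Law et al., 2004). Toussile and Fotso (2026) combine this mechanism with cluster-specific activation rates and unrestricted covariances, in a model called FC-GMM-LFR. Their Proposition 2.7 identifies the parameters under four non-degeneracy conditions, and their simulations report covariance errors in dimension 20. They give no rate of estimation. We ask how accurate any estimator of these covariances can be as the dimension grows.

Two lines of work come close to this question. The first treats missing or contaminated cells in high dimension (Alqallaf et al., 2009; Lounici, 2014; Zhu et al., 2022). When the missingness pattern is observed, the rates can be counted, and rescaling the sample covariance gives an error of order $\sqrt{J/n}$ up to logarithms. Lounici and Pacreau (2023) extend this correction to feature-specific rates and to contaminated cells. Their estimator takes the rates as an input, and their lower bound for contamination lets the contaminating law vary.

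The second line studies mixtures with one known component (Gadat et al., 2020). The closest result is that of Do et al. (2023). In fixed dimension, the weight of a component $\mathcal N(\mu,\Sigma)$ mixed with $\mathcal N(0,I)$ is estimated at rate $n^{-1/2}/(\|\mu\|^4+\|\Sigma-I\|^2)$, up to logarithms. Nguyen et al. (2024) add covariates. Sharp dimension-dependent rates are known for a fixed number of Gaussian components with a common covariance (Bui, 2026). These models have one latent variable per observation, whereas a single cluster of FC-GMM-LFR has $J$ latent indicators and $J$ unknown rates.

In this paper, we prove a minimax lower bound for the cluster covariances of FC-GMM-LFR, with a known background and bounded parameters. We match it up to constants when the labels are known or the clusters are well separated. The univariate scale $\Delta^{-4}n^{-1/2}$ and the exponent $1/4$ in fixed dimension are already present in Do et al. (2023). Our contribution is the joint dependence on the dimension and the margin $\Delta$, including the $J^2$ barrier and the three thresholds through which it disappears.

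The difficulty is that an observed covariance equals $\gamma_j\gamma_l\Sigma_{jl}$, where $\gamma_j$ is the activation rate of feature $j$. A feature that is often active with a small loading resembles one that is less often active with a larger loading. When a factor of bounded strength is spread over $J$ features, its loadings have order $J^{-1/2}$, and the two explanations differ by only $O(J^{-2})$ in Kullback–Leibler divergence. Each feature poses this problem separately, and the errors accumulate in one direction.

Section 2 defines the parameter class and the rate. Section 3 states the lower bounds, Section 4 the matching upper bounds, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Local Feature Relevance with an Identifiability Margin

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density is $\varphi$. The Hermite polynomials are defined by $e^{\zeta y-\zeta^2/2}=\sum_p H_p(y)\zeta^p/p!$.

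Throughout, $J\ge3$ and $L=\log J$. The number of clusters $K\ge1$ and a bound $M\ge\max(4,K)$ are fixed. The constants $c$, $C$ and those hidden in $\lesssim$ never depend on $n$, $J$ or $\Delta$.

### 2.2 Generative Model and Parameter Class

As in the identifiability result of Toussile and Fotso (2026), the background is known and diagonal. We standardize it to $\mathcal N(0,I)$. An observation has label $z=k$ with probability $\omega_k$. Given $z=k$,
$$y_j=s_jx_j+(1-s_j)w_j,\qquad x\sim\mathcal N(\mu_k,\Sigma_k),\quad w\sim\mathcal N(0,I),\quad s_j\sim\mathrm{Bernoulli}(\gamma_{k,j}),\tag{1}$$
where $x,w,s_1,\dots,s_J$ are independent. We observe $n$ independent copies of $y$. The sample is *labelled* if the labels are also observed.

Block $(k,j)$ is *active* if $\gamma_{k,j}>0$. The parameters of an inactive block do not affect the data. We give it the background values: mean zero, variance one and no correlation with the other features.

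**Definition 2.1 (Parameter Class with Margin $\Delta$).** *For $\Delta\in[0,1]$, the class $\Theta(\Delta)$ consists of the parameters with $\omega_k\ge1/M$, $|\mu_{k,j}|\le M$ and $M^{-1}I\preceq\Sigma_k\preceq MI$, whose active blocks satisfy*
$$\gamma_{k,j}\ge1/M,\qquad |\mu_{k,j}|+|\Sigma_{k,jj}-1|\ge\Delta.$$

We call a parameter *regular* if it satisfies the four identifiability conditions of Toussile and Fotso (2026):

- (a) the weights are positive and the supports are non-empty;
- (b) no active block has both the mean and the variance of the background;
- (c) no two clusters have the same Gaussian law on a non-empty set of features active in both;
- (d) at most one support is a singleton.

The margin $\Delta$ quantifies condition (b).

### 2.3 The Rate

With the convention $1/0=\infty$, set
$$r_{\rm off}=\min\Big\{\Big(\frac{J^2}{n}\Big)^{1/4},\ \frac1\Delta\sqrt{\frac Jn},\ \frac1{\Delta^4\sqrt n}\Big\},\qquad r_{\rm diag}=\min\Big\{\Big(\frac Ln\Big)^{1/4},\ \frac1{\Delta^2}\sqrt{\frac Ln}\Big\},$$
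$$r(n,J,\Delta)=\min\big\{1,\ \sqrt{J/n}+r_{\rm off}+r_{\rm diag}\big\}.\tag{2}$$
The term $\sqrt{J/n}$ is the complete-data rate. The other two terms are the costs of the hidden profiles off and on the diagonal.

## 3 Minimax Lower Bounds

### 3.1 Confounding of Activation Rates and Loadings

We begin with one feature that loads on an observed factor $g$. Its activation rate is $1/t$. Its mean, loading and variance vary with $t$ so as to conceal the change of rate.

**Lemma 3.1 (Nearly Indistinguishable Features).** *There is an absolute constant $c_0\in(0,1/12]$ with the following property. Let $\alpha,\beta\in[0,c_0]$, $\tau\in(0,1]$, $\lambda=2(4+\tau)/3$ and $\sigma_t^2=1+t(\lambda-t)\alpha^2$. For $t\in\{2,2+\tau\}$, let $P_t$ be the law of $(g,y)$, where $g\sim\mathcal N(0,1)$ and*
$$y\mid g\ \sim\ \Big(1-\frac1t\Big)\mathcal N(0,1)+\frac1t\,\mathcal N\big(t(\alpha+\beta g),\sigma_t^2\big).$$
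*Then both Kullback–Leibler divergences between $P_2$ and $P_{2+\tau}$ are at most*
$$C\tau^2(\beta^2+\alpha\beta+\alpha^4)^2.\tag{3}$$

The proof is in Appendix A. It uses moment matching and a Hermite expansion of the $\chi^2$ divergence, a standard approach for Gaussian mixtures (Hardt and Price, 2015; Wu and Yang, 2020). The three terms in (3) produce the three terms of $r_{\rm off}$, in the same order.

### 3.2 Covariance Matrices and Principal Components

**Theorem 3.2 (Lower Bound).** *There is $c>0$ such that, for all $n\ge1$, $J\ge3$ and $\Delta\in[0,1]$, every estimator based on a labelled sample satisfies*
$$\sup_{\theta\in\Theta(\Delta)}\mathbb P_\theta\big(\|\widehat\Sigma_1-\Sigma_1\|\ge c\,r(n,J,\Delta)\big)\ge\tfrac14 .$$
*The supremum may be restricted to regular parameters whose activation rates lie in $[1/3,1/2]$ and whose centres $\nu_k=\mathbb E(y\mid z=k)$ are at mutual distance at least $\sqrt J/(2K)$.*

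The obstruction therefore persists when the model is identifiable, the covariances are well conditioned and the clusters are far apart. It applies to penalized classification EM and to exact maximum likelihood alike.

**Proposition 3.3 (Principal Components Require $J^2$ Observations).** *Let $K=1$, $\mu=0$ and $\Sigma=I+vv^\top$, where $v$ is an unknown unit vector and the activation rates are unknown elements of $\{1/3,1/2\}$. Let $J$ be even and larger than an absolute constant, and let $n\le cJ^2$. For every estimator $\widehat v$, there is a regular parameter of this form under which*
$$\mathbb P\big(\min_\pm\|\widehat v\pm v\|\ge1/11\big)\ge\tfrac14 .$$

Both results are proved in Appendix A.

## 4 Estimation by Moments

### 4.1 Moment Identities

Fix a cluster and drop its index. An inactive feature may be given rate one without changing the law of $y$. We can thus put $t_j=1/\gamma_j\in[1,M]$ for all $j$. Let $h_{p,j}=\mathbb EH_p(y_j)$ and $\bar y=y-\mathbb Ey$. Let $A$ be the covariance matrix of $y$ with its diagonal set to zero.

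**Lemma 4.1 (Moments up to Order Four).** *Let $\Phi(t;h_1,h_2)=(3th_1h_2-2t^2h_1^3,\ 3th_2^2-2t^3h_1^4)$. For distinct $j,l,l'$ and $p\in\{2,3\}$,*
$$\mu_j=t_jh_{1,j},\qquad \Sigma_{jj}=1+t_jh_{2,j}-t_j^2h_{1,j}^2,\qquad (h_{3,j},h_{4,j})=\Phi(t_j;h_{1,j},h_{2,j}),\tag{4}$$
$$\Sigma_{jl}=t_jt_lA_{jl},\qquad \operatorname{Cov}(H_p(y_j),y_l)=p\,t_jh_{p-1,j}A_{jl},\tag{5}$$
$$\operatorname{Cov}(y_j^2,y_l^2)=(2\Sigma_{jl}+4\mu_j\mu_l)A_{jl},\qquad \operatorname{Cov}(y_j^2,\bar y_l\bar y_{l'})=2t_jA_{jl}A_{jl'}.\tag{6}$$

The first identity in (5) is the usual missing-data correction (Lounici, 2014; Lounici and Pacreau, 2023). The other identities supply the unknown rates. Equations (6) are useful without any margin, equations (5) combine the margin with the correlations, and equations (4) use the margin alone.

### 4.2 Attainment of the Lower Bound

**Theorem 4.2 (Upper Bound).** *Let $\eta\in(0,1)$. There is a constant $C=C(\eta,K,M)$ such that the following holds for all $n\ge1$, $J\ge3$ and $\Delta\in[0,1]$.*

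*(i) Labelled sample. There are polynomial-time estimators, depending on $\eta,K,M,\Delta$, such that for every $\theta\in\Theta(\Delta)$, with probability at least $1-\eta$,*
$$\max_k\|\widehat\Sigma_k-\Sigma_k\|\le C\,r(n,J,\Delta).$$

*(ii) Unlabelled sample. The same conclusion holds, up to a permutation of the clusters, whenever $\|\nu_k-\nu_l\|\ge C\sqrt{\log n}$ for all $k\ne l$.*

The proof is in Appendices B and C. No sum over activation profiles is needed.

By Theorems 3.2 and 4.2, (2) is the minimax rate for labelled samples. It is also the minimax rate over the separated class in (ii) once $J\ge4K^2C^2\log n$, because that class then contains the parameters used in Theorem 3.2.

**Corollary 4.3 (Four Regimes).** *Fix a sufficiently small $\varepsilon>0$. The size of a labelled sample needed to estimate the covariances within $\varepsilon$ in operator norm, with probability $0.9$ uniformly over $\Theta(\Delta)$, has order*
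$$n^*=\max\{J,\ \min(J^2,J\Delta^{-2},\Delta^{-8})\},$$
*with constants depending only on $\varepsilon,K,M$.*

Indeed, $r=1$ when $n\le n^*$, and $r\le3(n^*/n)^{1/4}$ when $n\ge n^*$. Table 1 lists the regimes.

Table 1: Sample size for a fixed small error in operator norm.

| margin | order of the sample size |
|---|---|
| $\Delta\le J^{-1/2}$ | $J^2$ |
| $J^{-1/2}\le\Delta\le J^{-1/6}$ | $J\Delta^{-2}$ |
| $J^{-1/6}\le\Delta\le J^{-1/8}$ | $\Delta^{-8}$ |
| $J^{-1/8}\le\Delta\le1$ | $J$ |

**Remark 4.4 (Observed Profiles and Other Losses).** *For labelled samples, the proofs give two further facts (Appendix C.6). If the rates are known or the profiles are observed, the minimax rate is $\min(1,\sqrt{J/n})$ for every $\Delta$. If neither is available, $\Delta=0$ and $n\ge J^2$, then the minimax rate is $(J^2/n)^{1/4}$ in both the operator and the Frobenius norm.*

## 5 Discussion and Concluding Remarks

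Identifiability alone does not protect FC-GMM-LFR from a sample size quadratic in the dimension. A margin of order $J^{-1/8}$ restores the linear sample size, and no smaller order does. For $\Delta\ll J^{-1/6}$, the covariance matrices can be estimated before all the activation rates can: by Lemma 3.1 with $\beta=0$, the rate of an uncorrelated feature requires order $\Delta^{-8}$ observations.

**Limitations.** The bounds concern the worst case. The simulations of Toussile and Fotso (2026) use mean shifts of at least one and fall in the last row of Table 1. For unlabelled overlapping clusters, or for an unknown background, our lower bound remains valid but we prove no matching upper bound. We do not track the dependence on $K$ and $M$, and we have not tested the estimators numerically.

**Perspectives.** An unknown background adds nuisance parameters to (4) and may move the thresholds. It also remains to determine whether a likelihood-based procedure attains (2).

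## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

**Step 1: Reduction to a Generating Function.** Let $t=2+\tau$ and $t'=2$, so that $\lambda=\frac23(t+t')$. Both variances lie in $[1,1+3\alpha^2]\subset[1,2)$. Hence the conditional densities $f_t,f_{t'}$ of $y$ given $g$ satisfy $\int f^2/\varphi<\infty$. Both are at least $\varphi/2$, so each conditional divergence is at most $2\int(f_t-f_{t'})^2/\varphi$.

The Hermite moments of $f_t$ have generating function
$$\int e^{\zeta y-\zeta^2/2}f_t(y)\,dy=1+F_t(u,v),\qquad F_t(u,v)=\frac{e^{tu+t(\lambda-t)v^2/2}-1}{t},$$
where $u=(\alpha+\beta g)\zeta$ and $v=\alpha\zeta$. Let $\zeta$ be a standard complex Gaussian variable independent of $g$. Its powers are orthogonal, with $\mathbb E|\zeta|^{2p}=p!$. Parseval's identity gives
$$\int\frac{(f_t-f_{t'})^2}{\varphi}=\sum_p\frac1{p!}\Big(\int H_p\,(f_t-f_{t'})\Big)^2=\mathbb E_\zeta|F_t-F_{t'}|^2 .$$

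**Step 2: Cancellation up to Degree Three.** The Taylor polynomial of $F_t$ of degree three in $(u,v)$ is
$$u+\tfrac12\big[tu^2+(\lambda-t)v^2\big]+\tfrac12t(\lambda-t)uv^2+\tfrac16t^2u^3 .$$
By the choice of $\lambda$, that of $F_t-F_{t'}$ is
$$\tau\,(u^2-v^2)\Big(\frac12+\frac{(t+t')u}6\Big).$$

**Step 3: The Remainder.** Hold $\lambda$ fixed and let $t$ vary in $[2,3]$. The fourth-order partial derivatives of $\partial_tF_t$ in $(u,v)$ are bounded by $Ce^{C|u|+C|v|^2}$. Taylor's formula and integration in $t$ give
$$|F_t-F_{t'}|\le C\tau\big(|u^2-v^2|+|u|^4+|v|^4\big)e^{C|u|+C|v|^2}.$$
Since $u^2-v^2=(2\alpha\beta g+\beta^2g^2)\zeta^2$, the right side is at most
$$C\tau(\beta^2+\alpha\beta+\alpha^4)(1+|g|)^4(1+|\zeta|)^4e^{Cc_0(1+g^2+|\zeta|^2)},$$
with $C$ absolute. For small $c_0$, the random factor is square integrable. Taking expectations proves (3). $\square$

### A.2 Proof of Theorem 3.2

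We use Assouad's argument in the following form. Suppose that laws are indexed by $\{0,1\}^m$ and that neighbours have divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Under the uniform prior, any decoder therefore errs on each bit with probability at least $0.45$. As the number of errors is at most $m$,
$$\mathbb P(\text{at least }m/4\text{ errors})\ge\frac{0.45-0.25}{0.75}>\frac14.\tag{7}$$

**Step 1: The Family.** Let $m=J-1$ and $\omega_k=1/K$. For $k\ge2$, take $\Sigma_k=I$, $\gamma_{k,j}=1/2$ and $\mu_{k,j}=-1-k/K$. In cluster 1, let $g,\xi_2,\dots,\xi_J$ be independent standard normal variables and set
$$x_1=1+g,\quad\gamma_{1,1}=\tfrac12,\qquad x_j=t_j(\alpha+\beta g)+\sigma_{t_j}\xi_j,\quad\gamma_{1,j}=1/t_j\quad(j\ge2),$$
with $t_j\in\{2,2+\tau\}$. Assume for now that $\Delta\le c_0$, and require $\alpha\in[\Delta,c_0]$, $\alpha>0$ and $\beta\sqrt m\le c_0$.

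Then $\Sigma_1=U\operatorname{diag}(1,\sigma_{t_2}^2,\dots,\sigma_{t_J}^2)U^\top$, where $U-I$ vanishes outside its first column and has norm at most $3c_0\le1/4$. The spectrum of $\Sigma_1$ thus lies in $[1/4,4]$. All means are nonzero, are at least $\Delta$ in absolute value, and differ between clusters in every coordinate. The parameters are therefore regular and belong to $\Theta(\Delta)$. Any two centres differ by at least $1/(2K)$ in every coordinate.

We also reveal $g$ to the estimator. Given $z=1$ and $g$, the coordinates of $y$ are independent. By Lemma 3.1, two samples whose parameters differ in one $t_j$ have divergence at most $Cn\tau^2\psi^2$, where $\psi=\beta^2+\alpha\beta+\alpha^4$.

**Step 2: The Off-Diagonal Term.** Choose
$$\alpha=\max(\Delta,c_0n^{-1/4}),\qquad\beta=\min(\alpha,c_0/\sqrt m),\qquad\tau=\min\{1,c_1/(\psi\sqrt n)\},$$
with $c_1$ small enough for (7) to apply. Since $\Sigma_{1,j1}=t_j\beta$, we decode $t_j$ by rounding $\widehat\Sigma_{1,j1}/\beta$ to the nearer of $2$ and $2+\tau$. With probability at least $1/4$, the first column of $\widehat\Sigma_1-\Sigma_1$ has norm at least $\tau\beta\sqrt m/4$. As $\psi\le2\alpha\beta+\alpha^4$,
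$$\tau\beta\sqrt m\gtrsim\min\Big\{\beta\sqrt m,\frac{\sqrt m}{\alpha\sqrt n},\frac{\beta\sqrt m}{\alpha^4\sqrt n}\Big\}\gtrsim\min\Big\{1,\frac{\sqrt m}{\alpha\sqrt n},\frac1{\alpha^4\sqrt n}\Big\}\gtrsim\min(1,r_{\rm off}).$$
The second inequality is immediate if $\beta=c_0/\sqrt m$. If $\beta=\alpha$, it follows from $c_0^2/\sqrt n\le\alpha^2\le1$. The third is immediate if $\alpha=\Delta$. Otherwise $\sqrt m/(\alpha\sqrt n)\ge\sqrt m\,n^{-1/4}$ and $\alpha^4\sqrt n\le1$.

**Step 3: The Diagonal Term.** Choose instead
$$\beta=0,\qquad\alpha=\max\{\Delta,c_0\min(1,L/n)^{1/8}\},\qquad\tau=\min\{1,c_1\alpha^{-4}\sqrt{L/n}\}.$$
Consider the parameter with all $t_j=2$ and its $m$ neighbours. Their covariance matrices are pairwise at distance at least $\sigma_2^2-\sigma_{2+\tau}^2\ge\tau\alpha^2$. Each neighbour has divergence at most $Cc_1^2\log m$ from the first parameter.

For $c_1$ small, the multiple-hypothesis bound of Tsybakov (2009, Theorem 2.5) gives an error of at least $\tau\alpha^2/2$ with probability at least $1/4$. Moreover,
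$$\tau\alpha^2=\min\{\alpha^2,\ c_1\alpha^{-2}\sqrt{L/n}\}\gtrsim\min(1,r_{\rm diag}).$$

**Step 4: The Parametric Term.** For any $\Delta\le1$, replace cluster 1 by $x_1=1+g$ and $x_j=1+\beta_jg+\xi_j$, with all rates $1/2$. Here $\beta_j\in\{0,\beta\}$ and $\beta=c_0/\sqrt{\max(n,m)}$. These parameters meet the same requirements as in Step 1. Neighbours have divergence at most $n\beta^2/2\le1/50$, even if $x$ and $s$ are observed. By (7), the error is $\gtrsim\beta\sqrt m\gtrsim\min(1,\sqrt{J/n})$ with probability at least $1/4$.

If $\Delta>c_0$, this is already of order $r$. Otherwise, use whichever of the three families gives the largest bound. $\square$

The bound also holds for the loss minimized over permutations of the clusters. In these families $\Sigma_k=I$ for $k\ge2$. If a list of $K$ matrices has loss less than $\rho$, its member farthest from $I$ is within $3\rho$ of $\Sigma_1$.

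### A.3 Proof of Proposition 3.3

Group the features into $J/2$ pairs, and give each pair the values $(t_j,t_{j'})=(2,3)$ or $(3,2)$. Let $x_j=t_j\beta g+\xi_j$ and $\gamma_j=1/t_j$, with $\beta^2=2/(13J)$. Then $\Sigma=I+vv^\top$ for the unit vector $v=(\beta t_j)_j$. The parameter is regular because every $\Sigma_{jj}>1$.

Reveal $g$ and apply Lemma 3.1 with $\alpha=0$ and $\tau=1$. Switching one pair gives a divergence of at most $Cn/J^2$, so (7) applies when $n\le cJ^2$.

Decode each pair by comparing $|\widehat v_j|$ and $|\widehat v_{j'}|$. A wrongly decoded pair contributes at least $\beta^2/2$ to $\sum_j(|\widehat v_j|-v_j)^2$, and this sum is at most $\min_\pm\|\widehat v\pm v\|^2$. With $J/8$ wrong pairs, the sum is at least $1/104>1/11^2$. $\square$

## B Auxiliary Lemmas

We work within one cluster. We write $Z=O_P(a)$ if, for each $\eta'>0$, there is $C'=C'(\eta',K,M)$ such that $\mathbb P(|Z|>C'a)\le\eta'$ whenever $n\ge C'J$.

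The moments $h_{p,j}$, $p\le4$, are bounded, and $\|A\|\le2M$ by (5). Let $a_j$ be the $j$th row of $A$ and put $\kappa_j=h_{1,j}^2+|h_{2,j}|$. By (4),
$$\Delta^2\lesssim h_{1,j}^2+h_{2,j}^2\lesssim\kappa_j\ \text{ if $j$ is active},\qquad \kappa_j=0\text{ and }a_j=0\ \text{ otherwise}.\tag{8}$$

### B.1 Proof of Lemma 4.1

Given $x$, the coordinates of $y$ are independent, and $\mathbb E[H_p(y_j)\mid x]=\gamma_jH_p(x_j)$ for $p\ge1$. Each moment in the lemma is therefore the corresponding moment of $x$, multiplied by the rates of the features involved.

With $b=\mathbb EH_2(x_j)=\mu_j^2+\Sigma_{jj}-1$, we have $\mathbb EH_3(x_j)=3\mu_jb-2\mu_j^3$ and $\mathbb EH_4(x_j)=3b^2-2\mu_j^4$. This gives (4). Gaussian integration by parts gives $\operatorname{Cov}(H_p(x_j),x_l)=p\Sigma_{jl}\mathbb EH_{p-1}(x_j)$, hence (5). Finally, Wick's formula gives
$$\operatorname{Cov}(x_j^2,x_l^2)=2\Sigma_{jl}^2+4\mu_j\mu_l\Sigma_{jl},\qquad\operatorname{Cov}\big(x_j^2,(x_l-\mu_l)(x_{l'}-\mu_{l'})\big)=2\Sigma_{jl}\Sigma_{jl'},$$
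hence (6). $\square$

### B.2 Concentration

Let $F\in\mathbb R^{4J}$ have coordinates $H_p(y_j)-h_{p,j}$ for $1\le p\le4$, and let $\widehat V=n^{-1}\sum_iF_iF_i^\top$.

**Lemma B.1 (Empirical Moments).** *Let $n\ge8J$.*

*(i) If $f_j$ are polynomials of degree at most 8 whose coefficient vectors have norms $b_j$, then $\|\sum_j(f_j(y_j)-\mathbb Ef_j(y_j))\|_{L^q}\le C_q\|b\|$ for each $q\ge2$.*

*(ii) The empirical means of $O(J)$ functions of $y$ with bounded fourth moments have maximal error $O_P(\sqrt{L/n})$.*

*(iii) $\|\widehat V-\operatorname{Cov}F\|=O_P(\sqrt{J/n})$ and $\mathbb E\|\widehat V\|^{1/2}\lesssim1$.*

*Proof.* (i) Subtract the conditional expectation given $x$. The remaining terms are conditionally independent and centred, so the Marcinkiewicz–Zygmund and Minkowski inequalities bound their sum by $C_q\|b\|$ in $L^q$.

The conditional expectation equals $Q(x)=\sum_j\gamma_jf_j(x_j)$ up to a constant. The Gaussian Poincaré inequality in $L^q$ (Pisier, 1986) states that $\|Q-\mathbb EQ\|_{L^q}\le C_q\|\Sigma\|^{1/2}\big\|\|\nabla Q\|\big\|_{L^q}$. By Minkowski's inequality, this is again at most $C_q\|b\|$.

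(ii) Call the functions $W_j$. Symmetrization and the sub-Gaussian maximal inequality bound the expected maximal error by
$$C\sqrt{L/n}\,\Big(\mathbb E\max_jn^{-1}\sum_iW_{i,j}^2\Big)^{1/2}.$$
The inner expectation is at most $\max_j\mathbb EW_j^2+(\sum_j\mathbb EW_j^4/n)^{1/2}\lesssim1$.

(iii) We use Corollary 2 of Tikhomirov (2018). If $X\in\mathbb R^d$ is centred and isotropic, $\sup_{\|a\|=1}\mathbb E(a^\top X)^8\le B$ and $n\ge2d$, then with probability at least $1-1/d$,
$$\Big\|n^{-1}\sum_iX_iX_i^\top-I\Big\|\le C\Big(n^{-1}\max_i\|X_i\|^2+B^{1/4}\sqrt{d/n}\Big).$$
Pad $F$ with zeros to a dimension $d\in[4J,n/2]$, and let $G\sim\mathcal N(0,I_d)$ be independent of $F$. By (i), the vectors $F+G$, $F-G$ and $G$ have covariances between $I$ and $CI$ and bounded directional eighth moments. Apply the result to each after whitening, and use
$$2FF^\top=(F+G)(F+G)^\top+(F-G)(F-G)^\top-2GG^\top.$$
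Outside an event $\mathcal B$ of probability at most $3/d$,
$$\|\widehat V-\operatorname{Cov}F\|\lesssim Z+\sqrt{d/n},\qquad Z=n^{-1}\max_i(\|F_i\|^2+\|G_i\|^2).$$
By (i), $\|F\|^2+\|G\|^2$ has mean and variance $O(d)$. Thus $\mathbb EZ\lesssim(d+\sqrt{nd})/n\lesssim\sqrt{d/n}$. Taking $d$ to be a large multiple of $J$ proves the first claim.

For the second, take $d=4J$. The contribution of $\mathcal B$ to $\mathbb E\|\widehat V\|^{1/2}$ is at most $(\mathbb P(\mathcal B)\,\mathbb E\operatorname{tr}\widehat V)^{1/2}\lesssim1$. $\square$

Let $N_p$ be the matrix with entries $\operatorname{Cov}(H_p(y_j),y_l)$ for $j\ne l$ and zero diagonal, so that $N_1=A$. Hats on moments denote their empirical versions. Empirical centring changes $\widehat V$ by $O_P(J/n)$, and deleting a diagonal at most doubles the operator norm. Hence
$$\max_{p\le3}\|\widehat N_p-N_p\|=O_P(\sqrt{J/n}),\qquad\max_je_j=O_P(\sqrt{L/n}),\qquad e_j^2:=\sum_{p=1}^4(\widehat h_{p,j}-h_{p,j})^2.\tag{9}$$

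### B.3 Inversion of the Moment Equations

Suppose that $a=\vartheta b$, with $\vartheta$ in a known bounded interval. The *ratio estimate* $\widehat\vartheta$ minimizes $|\widehat a-\vartheta'\widehat b|$ over $\vartheta'$ in that interval. Since $|\widehat\vartheta-\vartheta||\widehat b|\le2|\widehat a-\vartheta\widehat b|$,
$$|\widehat\vartheta-\vartheta|\,|b|\lesssim|\widehat a-a|+|\widehat b-b|.\tag{10}$$

The next lemma is a moment version of the univariate rates of Do et al. (2023).

**Lemma B.2 (Univariate Inversion).** *Let $\check t_j$ minimize $\|(\widehat h_{3,j},\widehat h_{4,j})-\Phi(t;\widehat h_{1,j},\widehat h_{2,j})\|$ over $t\in[1,M]$. Define $\widehat\Sigma_{jj}$ by substitution in (4), clipped to $[0,M]$. Then*
$$|\check t_j-t_j|\,\kappa_j^2\lesssim e_j,\qquad|\widehat\Sigma_{jj}-\Sigma_{jj}|\lesssim\min(\sqrt{e_j},\ e_j/\Delta^2).$$

*Proof.* Drop the index $j$. Both claims are trivial if $e>1$, so assume $e\le1$. For $t,t'\in[1,M]$, put
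$$X=3h_2-2(t+t')h_1^2,\qquad Y=\sqrt{2(t^2-tt'+t'^2)}\;h_1^2.$$
Expanding shows that $\Phi(t';h_1,h_2)-\Phi(t;h_1,h_2)=(t'-t)(D_3,D_4)$, where
$$D_3=h_1X,\qquad3D_4=X^2-Y^2+4(t+t')h_1D_3.$$
Since $t^2-tt'+t'^2\ge1$,
$$\kappa^2\lesssim X^2+Y^2\le|X^2-Y^2|+2|XY|\lesssim|D_3|+|D_4|.$$
The map $\Phi$ is Lipschitz on bounded sets, so minimality gives $\|\Phi(\check t;h_1,h_2)-\Phi(t;h_1,h_2)\|\lesssim e$. This proves the first claim.

By (4), the variance error is $\lesssim e+|\check t-t|\kappa\lesssim e+\min(\kappa,e/\kappa)$. The second claim now follows from (8). $\square$

## C Proof of Theorem 4.2

If $n\le CJ$, the estimator $I$ suffices. Otherwise, with probability as close to one as required, every cluster has at least $n/(2M)$ observations. For part (i), we may therefore condition on the labels and treat one cluster.

Split its observations into a *pilot* half and a *main* half, and rename their common size $n$. Hats refer to the main half. Let $\widetilde A$, with rows $\tilde a_j$, be the empirical version of $A$ on the pilot half.

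By Lemma B.2 and (9), the diagonal is estimated with error $O_P(r_{\rm diag})$. For the off-diagonal part $\Sigma^\circ$, we construct one estimator for each term of $r_{\rm off}$, and use the one whose term is smallest.

### C.1 Reduction to the Activation Rates

Let $T=\operatorname{diag}(t_j)$, so that $\Sigma^\circ=TAT$. Given $\widehat t\in[1,M]^J$, put $\delta_j=\widehat t_j-t_j$ and $D=\operatorname{diag}(\delta_j)$. Then
$$\widehat T\widehat A\widehat T-TAT=\widehat T(\widehat A-A)\widehat T+DA\widehat T+TAD,$$
so that
$$\|\widehat T\widehat A\widehat T-\Sigma^\circ\|\lesssim\|DA\|+O_P(\sqrt{J/n}).\tag{11}$$

### C.2 The Term $(J^2/n)^{1/4}$

We may assume $n\ge J^2$, since otherwise the zero matrix suffices. The three-feature identity in (6) says little about a row dominated by one entry, so we treat the largest entry of each row separately.

**Step 1: Rates from Triples.** Rank the indices $l\ne j$ by decreasing $|\widetilde A_{jl}|$, and call the first one $l(j)$. Let $u_j$ and $v_j$ be the normalized restrictions of $\tilde a_j$ to the odd and even ranks, a zero restriction being left at zero. Their supports are disjoint and avoid $j$. By (6),
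$$\operatorname{Cov}\big(y_j^2,(u_j^\top\bar y)(v_j^\top\bar y)\big)=2t_jb_j,\qquad b_j=(u_j^\top a_j)(v_j^\top a_j).$$
Estimate the left side and $b_j$ by empirically centred moments on the main half, and let $\widehat t_j\in[1,M]$ be the ratio estimate.

These two statistics are fixed polynomials in the empirical moments of $(y_j,u_j^\top\bar y,v_j^\top\bar y)$. Given the pilot, this vector has bounded moments of each order by Lemma B.1(i). By (10), $|\delta_j||b_j|\lesssim e_j'$ for a variable with $\mathbb Ee'_j\lesssim n^{-1/2}$.

Let $R_j$ and $\widetilde R_j$ be the norms of $a_j$ and $\tilde a_j$ after deleting entry $l(j)$. Let $\epsilon_j=\|\tilde a_j-a_j\|$, so that $\mathbb E\epsilon_j^2\lesssim J/n$. Because the ranks alternate, $u_j^\top\tilde a_j\ge v_j^\top\tilde a_j\ge\widetilde R_j/\sqrt2$. Both factors of $b_j$ are therefore at least $R_j/\sqrt2-2\epsilon_j$.

If $R_j\ge10\epsilon_j$, it follows that $b_j\ge R_j^2/4$. Since $|\delta_j|\le M$, in all cases
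$$\delta_j^2R_j^2\lesssim e_j'+\epsilon_j^2 .$$

Let $\mathcal E$ be the set of unordered pairs $\{j,l(j)\}$. For $\{j,l\}\notin\mathcal E$, set $\widehat\Sigma_{jl}=\widehat t_j\widehat t_l\widehat A_{jl}$. The sum of the squared errors over these pairs is $\lesssim\|\widehat A-A\|_F^2+\sum_j\delta_j^2R_j^2$. Its expectation is $\lesssim J^2/n+J/\sqrt n\lesssim J/\sqrt n$.

**Step 2: The Remaining Pairs.** Let $\{j,l\}\in\mathcal E$. By (4)–(6), the covariances $\operatorname{Cov}(y_j^2,y_l)$, $\operatorname{Cov}(y_j,y_l^2)$ and $\operatorname{Cov}(y_j^2,y_l^2)$ equal $A_{jl}$ times the bounded quantities
$$2\mu_j,\qquad2\mu_l,\qquad2\Sigma_{jl}+4\mu_j\mu_l .$$
The three ratio estimates yield a value $\Sigma'_{jl}$ with $|\Sigma'_{jl}-\Sigma_{jl}||A_{jl}|\lesssim e''$, where $e''$ is the total error of the four empirical covariances. Since $\mathcal E$ depends only on the pilot, the conditional second moment of $e''$ is $O(1/n)$.

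Let $\widehat\Sigma_{jl}$ be $\Sigma'_{jl}$ clipped to $[-M^2|\widehat A_{jl}|,M^2|\widehat A_{jl}|]$. As $|\Sigma_{jl}|\le M^2|A_{jl}|$,
$$|\widehat\Sigma_{jl}-\Sigma_{jl}|\lesssim\min\big(|A_{jl}|,\ e''/|A_{jl}|\big)+e''\le\sqrt{e''}+e''.$$
There are at most $J$ such pairs. Together with Step 1, this gives
$$\mathbb E\|\widehat\Sigma^\circ-\Sigma^\circ\|_F^2\lesssim J/\sqrt n.\tag{12}$$

### C.3 The Term $\Delta^{-1}\sqrt{J/n}$

In this regime a single row of $A$ may be smaller than its estimation error, so we fit all the rates together. Let $\widehat t$ minimize, over $t'\in[1,M]^J$, the convex function
$$\sum_{p=2}^3\big\|\widehat N_p-p\operatorname{diag}(t'_j\widehat h_{p-1,j})\widehat A\big\|.$$
By (5) and (9), this function is uniformly within $O_P(\sqrt{J/n})$ of
$$\sum_{p=2}^3p\,\big\|\operatorname{diag}\big((t_j-t_j')h_{p-1,j}\big)A\big\|,$$
which vanishes at $t'=t$. Consequently,
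$$\sup_{\|v\|=1}\sum_j\delta_j^2(h_{1,j}^2+h_{2,j}^2)(a_j^\top v)^2=O_P(J/n).$$
By (8), $\|DA\|=O_P(\Delta^{-1}\sqrt{J/n})$. Now apply (11).

### C.4 The Term $\Delta^{-4}n^{-1/2}$

Bounding $\|DA\|$ through $\max_j|\check t_j-t_j|$ would lose a factor $\sqrt L$. We avoid this loss by correcting the large rows and averaging over the small ones.

**Step 1: Correction of the Univariate Estimates.** Condition on the pilot, and let $\rho_j=\tilde a_j^\top a_j=\operatorname{Cov}(y_j,\tilde a_j^\top y)$. By (5),
$$\big(\operatorname{Cov}(H_p(y_j),\tilde a_j^\top y)\big)_{p=2,3}=t_j\,\rho_j\,(2h_{1,j},3h_{2,j}).\tag{13}$$
We have $\max_j\|\tilde a_j\|\le\|\widetilde A\|=O_P(1)$. By Lemma B.1(i) and (ii), the main half therefore estimates all the moments in (13) with maximal error $O_P(\sqrt{L/n})$.

Let $I_j$ be the interval of values in $[1,M]$ at which the empirical version of (13) has a residual of norm at most $C_1\sqrt{L/n}$. For $C_1$ large, the event that $t_j\in I_j$ for all $j$ has probability at least $1-\eta/(2K)$. We work on this event, and constants may now depend on $\eta$.

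Let $\widehat t_j$ be the projection of $\check t_j$ on $I_j$, or $\check t_j$ itself if $I_j$ is empty. Projection on an interval containing $t_j$ cannot increase the error. By Lemma B.2 and (8), uniformly over the active $j$,
$$|\delta_j|\lesssim e_j/\Delta^4,\qquad|\delta_j|\,|\rho_j|\,\Delta=O_P(\sqrt{L/n}).\tag{14}$$

**Step 2: Rows with $\|a_j\|>1/L$.** The difference $\rho_j-\|a_j\|^2$ is the error of the pilot covariance between $y_j$ and $a_j^\top y$. By Lemma B.1, it is $O_P(\sqrt{L/n})$ uniformly in $j$. Thus (14) gives $|\delta_j|=O_P(L^{5/2}\Delta^{-1}n^{-1/2})$ uniformly over these rows.

By Young's inequality, $L^{5/2}\Delta^{-1}\le L^{10/3}+\Delta^{-4}\lesssim\sqrt J+\Delta^{-4}$. These rows therefore contribute $O_P(\sqrt{J/n}+\Delta^{-4}n^{-1/2})$ to $\|DA\|$.

**Step 3: Rows with $\|a_j\|\le1/L$.** Let $A'$ be $A$ with the other rows set to zero, and define the seminorm $\Psi(\xi)=\|\operatorname{diag}(\xi)A'\|$. With $\xi_p=(\widehat h_{p,j}-h_{p,j})_j$, the first bound in (14) gives
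$$\|DA'\|\lesssim\Delta^{-4}\sum_{p=1}^4\Psi(\xi_p).$$
Gaussian symmetrization bounds $\mathbb E\Psi(\xi_p)$ by $C\,\mathbb E\Psi(n^{-1}\sum_ig_iF_{i,p})$, where $F_{i,p}$ is the $p$th block of $F_i$ and the $g_i$ are independent standard normal variables. Given the data, this sum is Gaussian with covariance at most $n^{-1}\|\widehat V\|I$. By Jensen's inequality and Lemma B.1(iii),
$$\mathbb E\Psi(\xi_p)\lesssim n^{-1/2}\,\mathbb E\Psi(G),\qquad G\sim\mathcal N(0,I_J).$$

For independent positive semidefinite $J\times J$ matrices $W_j$, the matrix Rosenthal inequality (Tropp, 2016) states that
$$\mathbb E\Big\|\sum_jW_j\Big\|\lesssim\Big\|\sum_j\mathbb EW_j\Big\|+L\,\mathbb E\max_j\|W_j\|.$$
Taking $W_j=G_j^2a_ja_j^\top$ over the small rows gives
$$\mathbb E\Psi(G)^2\lesssim\|A\|^2+L\cdot L^{-2}\,\mathbb E\max_jG_j^2\lesssim1.$$
Hence $\|DA'\|=O_P(\Delta^{-4}n^{-1/2})$, and (11) gives the required bound.

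The three estimators use only empirical moments, sorting, univariate polynomial minimization and one semidefinite program. Solving the minimizations to additive accuracy $n^{-1/2}$ leaves all the rates unchanged and takes polynomial time. This proves part (i).

### C.5 Recovery of the Labels

We use spectral projection, as in Vempala and Wang (2004). Given $z=k$ and $s$, the vector $y$ is Gaussian with covariance at most $MI$. Its conditional mean $(s_j\mu_{k,j})_j$ has independent bounded coordinates. Thus $y-\nu_z$ is a sub-Gaussian vector, with a constant depending only on $M$.

Write the data matrix of the first half of the sample as $\mathbf Y=\mathbf M+\mathbf E$, where $\mathbf M$ has rows $\nu_{z_i}$. The standard net bound gives $\|\mathbf E\|=O_P(\sqrt n)$. Let $P$ project on the top $\min(K,J)$ right singular vectors of $\mathbf Y$.

Since $\mathbf M$ has rank at most $K$, we have $\|\mathbf Y(I-P)\|\le\|\mathbf E\|$, and so $\|\mathbf M(I-P)\|\le2\|\mathbf E\|$. With high probability each centre fills order $n$ rows of $\mathbf M$. Hence $\|(I-P)\nu_k\|=O_P(1)$.

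The second half is independent of $P$, which has rank at most $K$. Over that half,
$$\max_i\|Py_i-\nu_{z_i}\|\le C_2\sqrt{\log n}$$
with probability at least $1-\eta/2$, for a suitable $C_2$. Suppose that the centres are more than $4C_2\sqrt{\log n}$ apart. Joining projected points at distance at most $2C_2\sqrt{\log n}$ then recovers the true partition.

On this event, the estimators of part (i) computed from the recovered groups equal those computed from the true labels of the second half. Applying part (i) with $\eta/2$ proves part (ii). $\square$

### C.6 Justification of Remark 4.4

If the profiles are observed, the inverse empirical rates, clipped to $[1,M]$, have maximal error $O_P(\sqrt{L/n})$ over the active features. By (8), the values used for inactive features do not matter. Substitution in (4) and (11) gives an error $O_P(\sqrt{J/n})$, and the same holds for known rates. Step 4 of Appendix A.2 gives the matching lower bound in both cases.

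For the Frobenius norm, Lemma B.2 gives $\mathbb E\sum_j(\widehat\Sigma_{jj}-\Sigma_{jj})^2\lesssim J/\sqrt n$. Together with (12), this is the upper bound. The lower bound follows from Theorem 3.2, because the Frobenius norm dominates the operator norm. $\square$
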